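\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One spare column makes the 2d Ising model universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The 2d Ising model with fields can reproduce any Hamiltonian on $n$ spins in its low energy sector, and hence approximate any probability distribution. We ask how narrow the lattice can be if, as in a deep Boltzmann machine, the visible spins lie in its last row. For $n\geq4$ the answer is exactly $n+1$. At width $n$, every marginal stays at total variation distance at least $1/32$ from the parity distribution, whatever the depth and the couplings. At width $n+1$, depth $\mathcal O(2^n/n)$ suffices for all targets, which is optimal up to a constant. More generally, a stack of copies of a connected graph is universal if and only if it is a universal approximator, if and only if the graph has a spare site or a site adjacent to all others. Our methods also show that deep Boltzmann machines of width $n\geq4$ are universal with tridiagonal weight matrices, but not with bidiagonal ones.
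\end{abstract}

\maketitle

A spin model is universal if every classical Hamiltonian appears in the low energy sector of one of its members. The standard example is the 2d Ising model with fields \cite{De16,Re24}. The known proofs draw a planar network of gadgets and then take a lattice large enough, in both directions, to hold it.

In machine learning, width and depth are counted separately, and one asks how narrow a universal approximator can be \cite{Su08,Le10}. Mont\'ufar proved that deep Boltzmann machines (DBMs) of width $n$ approximate all distributions on $n$ visible spins \cite{Mo15}. Reinhart and De les Coves showed that universality implies universal approximation, and that DBMs of width $n+1$ are universal \cite{Re25}. They later studied what such machines represent efficiently \cite{Re26}. These width results use fully connected layers, so that a single spin can inspect an entire configuration.

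A strip of the square lattice is also a deep machine of constant width, but each of its spins has at most four neighbors. How wide must it be to be universal?

In this paper we prove that, for $n\geq4$, it needs exactly one column more than it has visible spins. We first characterize the universal stacks over an arbitrary cross-section (Theorem~\ref{thm:char}). The negative half rests on a monotonicity property of positive transfer matrices that holds at every depth (Theorem~\ref{thm:no}). We then show that the minimal width is compatible with the optimal order of depth (Theorem~\ref{thm:strip}). Finally, we lower the DBM width of \cite{Re25} to $n$, and replace the dense layers of \cite{Mo15,Re25} by tridiagonal ones (Corollary~\ref{cor:dbm}).

\emph{Stacks, simulations and gates}.---
Let $G$ be a finite connected graph with set of sites $V$. A \emph{stack} over $G$ consists of finitely many layers, each with one spin in $\{0,1\}$ per site. Bonds join adjacent sites of a layer, and equal sites of consecutive layers. Fields and couplings are arbitrary, so each bond may carry any real function of its two spins. The spins of a nonempty set $U\subseteq V$ in the last layer are \emph{visible}. We write $\mathcal M(G,U)$ for the model consisting of all such stacks. If $G$ is a path with $W$ sites, this is the 2d Ising model with fields on \emph{strips} of width $W$.

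Following \cite{Re25}, a system \emph{simulates} $H\colon\{0,1\}^U\to\mathbb R$ with cut-off $\Delta>\max H$ if, up to a shift of the energy,
\begin{enumerate}
\item each visible configuration $\mathbf x$ has exactly one extension of energy $H(\mathbf x)$, and
\item its other extensions have energy at least $\Delta$.
\end{enumerate}
The model is \emph{universal} if it simulates every $H$ with every such cut-off. It is a \emph{universal approximator} if the visible marginals of its Boltzmann distributions are dense among all distributions on $\{0,1\}^U$. The first property implies the second, with the same number of layers \cite{Re25}: for positive $q$, simulate $H=-\log q$ and let $\Delta\to\infty$.

\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item $\mathcal M(G,U)$ is universal.
\item $\mathcal M(G,U)$ is a universal approximator.
\item $U\neq V$, or some site is adjacent to all others.
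\end{enumerate}
\end{theorem}

It remains to prove $3\Rightarrow1$ and $2\Rightarrow3$, which we do in the next two sections. Both alternatives in condition 3 have relatives in other settings. A site that sees all others occurs in Tchuente's work on networks of automata that compute all Boolean maps \cite{Tc83}, and spare states are needed to implement maps by master equations \cite{Wo19}.

We describe stacks as circuits. A \emph{gate} is a finite list of transitions $\mathbf x\to\mathbf x'$ between configurations of a layer, each with a real energy. A pair $(\mathbf x,\mathbf x')$ may occur several times. A \emph{history} of a sequence of gates is a chain of transitions, one from each gate, and its energy is the sum of theirs. The sequence is again a gate, whose transitions are the histories.

A gate \emph{has depth $d$} if for every $\Lambda$ there is a stack of $d+1$ layers with the following property. Each transition $\mathbf x\to\mathbf x'$ corresponds to its own configuration, with first layer $\mathbf x$, last layer $\mathbf x'$ and the same energy. All other configurations have energy at least $\Lambda$. Depths add under composition, and transitions of arbitrarily high energy can be dropped (Lemma~\ref{lem:compose} of the supplemental material).

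Two kinds of gates have depth one, even when applied at all sites or all edges in parallel. A \emph{site gate} allows any subset of the four transitions of a spin, with any energies. An \emph{edge gate} keeps the configuration and charges an energy depending on two adjacent spins; it may also forbid some of their values.

\emph{One spare site suffices}.---
Suppose that one site, the \emph{hole}, is held at $0$, while each other site carries a \emph{bit}. A neighboring bit can slide into the hole: release the hole by a site gate, force the two spins to agree by an edge gate, and reset the old site to $0$.

Sliding alone cannot change the order of bits on a path. To do so, let the hole be adjacent to bits $x$ and $y$. Copy all bits through three layers, in which the site of the hole takes values $z$, $a$ and $h$. Consider the following variant of the usual half adder penalty,
\begin{equation}\label{eq:adder}
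(x+y-h-2a)^2+2(z-x)y+3(z-x)^2 .
\end{equation}
The term $xy$ cancels. The remaining products are $xz$, $zy$, $xa$, $ay$, $xh$, $hy$ and $ah$, all of which lie on bonds. The penalty vanishes if $z=x$ and $2a+h=x+y$, and is at least $1$ otherwise. Multiplied by $\Lambda$, it writes $h=x\oplus y$ into the hole through a unique history. Now reset the site of $y$ and slide $h$ into it. This is a CNOT gate of constant depth. Three CNOT gates swap $x$ and $y$.

Hence on a path that contains the hole we can permute the bits at will. We can charge an energy to any two of them by making them adjacent, applying an edge gate and undoing the moves.

The same holds on every connected $G$. Join the two bits by a path, and move the hole by a shortest route until it lies on this path. If this displaces one of the two bits, extend the path by the edge along which that bit slid. The hole now lies on a path between the two bits. We proceed as before and then undo all moves.

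Pair energies give control by any number of bits. Fix a bit $i$, a value $b$, a set $C$ of other bits with prescribed values $\mathbf c$, and an energy $w$. The \emph{controlled flip} has all transitions $\mathbf x\to\mathbf x$, with energy $0$. If $x_i=b$ and $\mathbf x_C=\mathbf c$, it may also flip bit $i$, with energy $w$. To obtain it, let
\begin{equation}\label{eq:control}
D(\mathbf x)=\Lambda\,(x_i-b)^2\,\mathrm d(\mathbf x_C,\mathbf c),
\end{equation}
where $\mathrm d$ is the Hamming distance. This is a sum of pair energies. Charge $-D$, apply the site gate that keeps $x_i$ with energy $0$ or changes $b$ to $1-b$ with energy $w$, and charge $+D$. Staying costs nothing, while flipping costs $w+\Lambda\,\mathrm d(\mathbf x_C,\mathbf c)$. This is a version of the sharing step of \cite{Su08,Re25}.

\begin{proof}[Proof of $3\Rightarrow1$]
Suppose that $V\setminus U$ is a single site, and use it as the hole. Start from $\mathbf 0$ with energy $H(\mathbf 0)$. Go through all $\mathbf y\neq\mathbf 0$ in order of increasing Hamming weight. Obtain $\mathbf x$ from $\mathbf y$ by erasing one $1$, and apply the flip $\mathbf x\to\mathbf y$, controlled by all other bits, with energy $H(\mathbf y)-H(\mathbf x)$. Exactly one history ends in each $\mathbf y$, and it has energy $H(\mathbf y)$.

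If there are further spare sites, treat them as visible. Extend $H$ by the value $\Delta$ whenever one of them is $1$, and use cut-off $\Delta+1$.

Finally, let $U=V$ and let $v$ be adjacent to all other sites. Write configurations as $(\mathbf y,x_v)$. With $v$ as the hole, produce the energies $H(\mathbf y,0)$. Then, for each $\mathbf y$, apply the controlled flip $(\mathbf y,0)\to(\mathbf y,1)$ with energy $H(\mathbf y,1)-H(\mathbf y,0)$. These flips need no hole, because all pairs in \eqref{eq:control} are edges of $G$.
\end{proof}

\emph{Stacks without a spare site}.---
A \emph{pattern} at site $i$ is the set of all configurations with prescribed values on $i$ and its neighbors.

\begin{theorem}\label{thm:no}
Let $q$ be a distribution on $\{0,1\}^V$ that gives probability at least $\kappa>0$ to every pattern. Suppose that no two configurations in its support differ in exactly one spin. Then every visible marginal of $\mathcal M(G,V)$ has total variation distance at least $\kappa/4$ from $q$.
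\end{theorem}

The idea is that, in a suitable gauge, a stack only ever adds weight. It does so by copying the weight of a whole pattern with one spin flipped. Close to $q$, most of the copied weight falls outside the support.

\begin{proof}
By the transfer matrix method, the marginal $p$ is obtained from a positive constant vector by applying operators of two types. These are positive $2\times2$ matrices acting on one site, and positive diagonal matrices depending on the two ends of an edge. By continuity we may assume that the former are invertible. After exchanging its rows if necessary, such a matrix has positive determinant and factorizes as
\begin{equation}\label{eq:ldu}
\begin{pmatrix}1&0\\ \alpha&1\end{pmatrix}
\begin{pmatrix}\lambda&0\\ 0&\mu\end{pmatrix}
\begin{pmatrix}1&\beta\\ 0&1\end{pmatrix},
\qquad \alpha,\beta,\lambda,\mu>0 .
\end{equation}

For a pattern $P$ at $i$, let $E_P$ flip spin $i$ of the basis vectors in $P$ and annihilate all others. If $P$ and $P'$ are patterns at $i$ with the same value of $x_i$, then $E_PE_{P'}=0$. So each triangular matrix in \eqref{eq:ldu} is a product of operators $1+cE_P$ with $c>0$.

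The remaining operators are spin flips, and positive diagonal matrices on a site or an edge. Conjugation by any of them sends $E_P$ to a positive multiple of some $E_{P'}$. Moving them all to the right gives
\begin{equation}\label{eq:normal}
p=(1+c_kE_{P_k})\cdots(1+c_1E_{P_1})\,v_0,\qquad c_j>0,
\end{equation}
where $v_0$ is an unnormalized Boltzmann weight of an Ising system on $G$. Raise $c_1,\dots,c_k$ in turn from $0$ to their final values. This yields a continuous path of vectors from $v_0$ to $p$, along which no entry decreases. Since $E_{P_j}^2=0$, its velocity at a point $v$ of the $j$-th segment is $E_{P_j}v$.

Let $S$ be the support of $q$, and suppose that the distance from $p$ to $q$ is less than $\kappa/4$. Let $v_*$ be the first point of the path with total weight at least $1-\kappa/2$. From $v_*$ on, every point $v$ and every pattern $P$ satisfy
\begin{equation}\label{eq:late}
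\begin{split}
v(P\cap S)&\geq p(P\cap S)-\kappa/2>\kappa/4,\\
v(S^c)&\leq p(S^c)<\kappa/4 .
\end{split}
\end{equation}

Suppose first that $v_*=v_0$. On a pattern $P$ at $i$, flipping spin $i$ multiplies $v_0$ by a constant $\rho$. Replacing $P$ by the flipped pattern if necessary, we have $\rho\geq1$. The flip maps $P\cap S$ into $S^c$, so $v_0(S^c)\geq v_0(P\cap S)$. This contradicts \eqref{eq:late}.

Otherwise, a total weight of exactly $\kappa/2$ is added after $v_*$. By \eqref{eq:late}, more than half of the weight of each pattern lies in $S$. Hence more than half of the weight of each velocity $E_Pv$ lies in $S^c$. So $p(S^c)\geq\kappa/4$, which again contradicts \eqref{eq:late}.
\end{proof}

\begin{proof}[Proof of $2\Rightarrow3$]
Let $U=V$, and suppose that $G$ has maximal degree $\delta\leq|V|-2$. Let $q$ be the parity distribution, which is uniform on configurations of even weight. Any $|V|-1$ of its spins are uniformly distributed. Theorem~\ref{thm:no} applies with $\kappa=2^{-\delta-1}$, so the error is at least $2^{-\delta-3}$.
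\end{proof}

This completes the proof of Theorem~\ref{thm:char}. For strips the bound is $1/32$. For a bar of the cubic lattice with cross-section at least $3\times3$ it is $1/128$.

No rank or dimension count can detect this obstruction. A homogeneous polynomial identity obeyed by all unnormalized marginals would persist for complex transfer matrices. These include single-qubit unitaries and controlled phases along the edges of $G$, which prepare every state without ancillas \cite{Ba95}. The identity would therefore be trivial.

\emph{The 2d Ising model}.---
A path has a site adjacent to all others only if it has at most three sites. Theorem~\ref{thm:char} thus determines the minimal width of a universal strip. We now determine its depth as well.

\begin{theorem}\label{thm:strip}
Consider strips with $n$ visible spins in the last row. The minimal width for universality, and for universal approximation, is $n$ if $n\leq3$ and $n+1$ if $n\geq4$. At width $n+1$, the minimal depth that serves all targets is $\Theta(2^n/n)$ in both cases.
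\end{theorem}

In particular, $\mathcal O(2^n)$ spins suffice. The difficulty is that the hole acts at one place at a time, whereas this depth requires each layer to set of order $n$ target energies. We use the hole only to select a configuration. A domain wall then crosses an $\mathcal O(n)\times\mathcal O(n)$ block of the lattice, and where it starts and stops selects one of order $n^2$ energies stored in the couplings. Filling many configurations at once also underlies \cite{Le10}, and tiling the cube with a linear code goes back to Lupanov \cite{Lu58}.

\begin{proof}
Only the depth remains. A strip with $L$ layers has fewer than $3(n+1)L$ parameters, and its marginals are rational functions of their exponentials. The marginals form a semialgebraic set, whose closure has dimension below $3(n+1)L$. Universal approximation thus requires $3(n+1)L\geq2^n-1$.

For the upper bound we may take $n$ large and $0\leq H<\Delta$. Let $\ell$ be the power of two with $n/8<\ell\leq n/4$, and set $m=3\ell-2$ and $R=\lceil2\log_2n\rceil\leq n-m$. Write $\mathbf x=(\mathbf u,\mathbf z)$, where $\mathbf z$ consists of the last $m$ bits, numbered $-2(\ell-1),\dots,\ell-1$. For $0\leq a,b<\ell$, let $\mathbf I_{ab}$ be the indicator vector of the interval $[-2a,b]$.

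Identify the numbers $0,\dots,\ell-1$ with their binary strings. There is an $\mathbb F_2$-linear map $\sigma$ with $\sigma(\mathbf I_{ab})=(a,b)$. Indeed, for $a,b\geq1$ send bit $-2a$ to $(a\oplus(a-1),0)$ and bit $b$ to $(0,b\oplus(b-1))$, and send all other bits to zero. The \emph{tiles}
\begin{equation}\label{eq:tile}
\{(\mathbf u,\mathbf c\oplus\mathbf I_{ab}) : 0\leq a,b<\ell\},\qquad \mathbf c\in\ker\sigma,
\end{equation}
partition $\{0,1\}^n$ into sets of size $\ell^2$.

Set $K=(2m+2)\Delta$, $B=Km^2$ and
\begin{equation}\label{eq:phi}
\begin{split}
g(a,b)&=B+\tfrac K2(2a+b)(2a+b+1),\\
\Phi(\mathbf x)&=H(\mathbf x)+g(\sigma(\mathbf z)).
\end{split}
\end{equation}
We start from $\mathbf 0$ with energy $\Phi(\mathbf 0)$ and maintain the following invariant. All histories ending in $\mathbf x$ have energy at least $\Phi(\mathbf x)+\Delta$, except for at most one, which has energy $\Phi(\mathbf x)$. If that one exists, we call $\mathbf x$ \emph{filled}.

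For $r=1,\dots,R$, we treat the $2^{n-r}/\ell^2$ tiles with prefix $1^{r-1}0$. At this stage no history ends in a configuration with prefix $1^r$. Using these configurations as a workspace, Lemma~\ref{lem:tile} of the supplemental material fills one tile in depth $\mathcal O(rn+r2^r)$. It preserves the invariant and leaves the workspace empty. The $2^{n-R}$ configurations $\mathbf y$ with prefix $1^R$ are then filled one at a time, by transitions $\mathbf 0\to\mathbf y$ of energy $\Phi(\mathbf y)-\Phi(\mathbf 0)$. Each takes depth $\mathcal O(n)$ by Lemma~\ref{lem:cost}.

Finally we charge $-g(\sigma(\mathbf z))$. This depends on $2\log_2\ell$ parities, so it takes depth $\mathcal O(n^3)$ by Lemma~\ref{lem:cost}. The result simulates $H$ with cut-off $\Delta$. Its depth is at most a constant times
\begin{equation}
\sum_{r=1}^R\frac{2^{n-r}}{n^2}(rn+r2^r)+2^{n-R}n+n^3,
\end{equation}
which is $\mathcal O(2^n/n)$.
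\end{proof}

Width $n+1$ is also efficient for local targets. If $H$ has $M$ terms on at most $k$ spins each, leave the bits of the first row free and charge the terms in turn. By Lemma~\ref{lem:cost} this takes depth $\mathcal O(2^knM)$.

If the visible spins may be placed anywhere in the strip, the minimal width is about half as large. It lies between $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+2$ (Lemma~\ref{lem:anywhere} of the supplemental material).

\emph{Deep Boltzmann machines}.---
A DBM of width $n$ has fields on all spins and a weight matrix $(J_{ij})$ between each two consecutive layers, with no couplings inside a layer. Its last layer is visible. We call it \emph{tridiagonal} if $J_{ij}=0$ for $|i-j|>1$, and \emph{bidiagonal} if $J_{ij}=0$ for $j\notin\{i,i+1\}$. Here $i$ refers to the earlier layer.

\begin{corollary}\label{cor:dbm}
Tridiagonal DBMs of width $n$ are universal. For $n\geq4$, bidiagonal DBMs of width $n$ are not universal approximators.
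\end{corollary}

\begin{proof}
One tridiagonal layer can apply site gates, or swap two neighboring bits by copying them crosswise. It can also charge them a pair energy, by copying all bits and coupling spin $i$ to spin $i+1$ of the next layer. This gives energies between any two bits without a hole. Controlled flips and universality follow as in the proof of $3\Rightarrow1$.

A bidiagonal layer can be applied site by site in the order $j=n,\dots,1$. Update site $j$ with a positive $2\times2$ matrix, and then couple its new value to the old value at site $j-1$. These are the two types of operators in the proof of Theorem~\ref{thm:no}, for a path. So the distance from parity is at least $1/32$.
\end{proof}

\emph{Outlook}.---
Two constants remain undetermined. The first is the worst-case approximation error of strips of width $n\geq4$. It is at least $1/32$. It is at most $1/2$, since conditioning the target on the likelier value of one spin frees that site to act as a hole. The second is the additive constant in the minimal width when the visible spins may lie anywhere.

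Further, Corollary~\ref{cor:dbm} settles two sparsity patterns for DBMs of width $n$. Can all patterns be classified? A first open case is the bidiagonal one with periodic boundary conditions, whose layers cannot be updated site by site in the above way.

\begin{thebibliography}{99}
\bibitem{De16} G. De las Cuevas and T. S. Cubitt, Simple universal models capture all classical spin physics, Science \textbf{351}, 1180 (2016).
\bibitem{Re24} T. Reinhart, B. Engel and G. De les Coves, The structure of emulations in classical spin models: Modularity and universality, arXiv:2407.13428.
\bibitem{Su08} I. Sutskever and G. E. Hinton, Deep, narrow sigmoid belief networks are universal approximators, Neural Comput. \textbf{20}, 2629 (2008).
\bibitem{Le10} N. Le Roux and Y. Bengio, Deep belief networks are compact universal approximators, Neural Comput. \textbf{22}, 2192 (2010).
\bibitem{Mo15} G. Mont\'ufar, Deep narrow Boltzmann machines are universal approximators, arXiv:1411.3784.
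\bibitem{Re25} T. Reinhart and G. De les Coves, Universal spin models are universal approximators in machine learning, arXiv:2507.07669.
\bibitem{Re26} T. Reinhart and G. De les Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731.
\bibitem{Tc83} M. Tchuente, Computation of Boolean functions on networks of binary automata, J. Comput. Syst. Sci. \textbf{26}, 269 (1983).
\bibitem{Wo19} D. H. Wolpert, A. Kolchinsky and J. A. Owen, A space--time tradeoff for implementing a function with master equation dynamics, Nat. Commun. \textbf{10}, 1727 (2019).
\bibitem{Ba95} A. Barenco \emph{et al.}, Elementary gates for quantum computation, Phys. Rev. A \textbf{52}, 3457 (1995).
\bibitem{Lu58} O. B. Lupanov, On the synthesis of contact networks, Dokl. Akad. Nauk SSSR \textbf{119}, 23 (1958).
\bibitem{We14} J. Welch, D. Greenbaum, S. Mostame and A. Aspuru-Guzik, Efficient quantum circuits for diagonal unitaries without ancillas, New J. Phys. \textbf{16}, 033040 (2014).
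\end{thebibliography}

\clearpage
\section*{Supplemental material}

We prove the four lemmas used in the main text.

\begin{lemma}\label{lem:compose}
Composing gates of depths $d_1$ and $d_2$ gives a gate of depth $d_1+d_2$. Further, a gate $A$ has depth $d$ if, for every $\Lambda$, some gate of depth $d$ consists of the transitions of $A$ together with transitions of energy at least $\Lambda$.
\end{lemma}

\begin{proof}
Choose $C\geq0$ such that all transitions of the two gates have energy at least $-C$. Given $\Lambda>0$, realize both gates with threshold $\Lambda+C$. Identify the last layer of the first stack with the first layer of the second, and add the Hamiltonians. If both halves of a configuration correspond to transitions, it corresponds to a history. Otherwise its energy is at least $\Lambda$. The second claim follows directly from the definition.
\end{proof}

In the next two lemmas the strip has width $n+1$, and the hole rests at its left end between gates. After the last gate it can be moved to any prescribed site in depth $\mathcal O(n)$, without changing the order of the bits.

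\begin{lemma}\label{lem:cost}
The following depths suffice.
\begin{enumerate}
\item $\mathcal O(n)$ for pair energies between one bit and all others, and hence for a controlled flip.
\item $\mathcal O(n)$ for the gate with all transitions $\mathbf x\to\mathbf x$ of energy $0$ and one further transition $\mathbf x_0\to\mathbf y_0\neq\mathbf x_0$ of any energy.
\item $\mathcal O(2^sn)$ for an energy that depends on $s$ parities of the bits.
\item $\mathcal O(r2^r)$ for forbidding the prefix $1^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the hole next to bit $i$. Alternating swaps and moves of the hole, carry the bit to the left end, to the right end and back to its place. Then return the hole. This \emph{sweep} has depth $\mathcal O(n)$, and bit $i$ meets every other bit. At a meeting we can apply a pair energy, or a CNOT in either direction, in constant depth. This proves 1.

For 2, choose a bit $i$ in which $\mathbf x_0$ and $\mathbf y_0$ differ. In one sweep, apply a CNOT from $i$ to every other bit in which they differ. Their images differ only in bit $i$. Apply the flip between these images, controlled by all other bits, and undo the CNOTs.

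For 3 we use the Fourier expansion, as for diagonal quantum gates \cite{We14}. It writes the energy as a sum of $2^s$ terms, each constant or depending on a single parity. For each parity, accumulate it in one of its bits by a sweep of CNOTs, apply a field to that bit, and undo the sweep.

For 4, charge $\Lambda x_1\cdots x_r$ in the same way and use Lemma~\ref{lem:compose}. The sweeps now involve only the first $r$ bits, so each has depth $\mathcal O(r)$.
\end{proof}

\begin{lemma}\label{lem:tile}
Use the notation of \eqref{eq:tile} and \eqref{eq:phi}. Let $1\leq r\leq R$, and let $T$ be a tile with prefix $1^{r-1}0$. There is a gate of depth $\mathcal O(rn+r2^r)$ whose transitions from configurations without prefix $1^r$ are
\begin{enumerate}
\item $\mathbf x\to\mathbf x$ with energy $0$, once for each such $\mathbf x$;
\item $\mathbf 0\to\mathbf y$ with energy $\Phi(\mathbf y)-\Phi(\mathbf 0)$, once for each $\mathbf y\in T\setminus\{\mathbf 0\}$;
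\item further transitions $\mathbf 0\to\mathbf y$, where $\mathbf y$ has prefix $1^{r-1}0$, with energy at least $\Phi(\mathbf y)-\Phi(\mathbf 0)+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the elements of $T$ as $\mathbf y_{ab}=(\mathbf u,\mathbf c\oplus\mathbf I_{ab})$. Let $h(a,b)=H(\mathbf y_{ab})$, except that $h(a,b)=H(\mathbf 0)+\Delta$ if $\mathbf y_{ab}=\mathbf 0$. With $h(a,-1)=0$, define
\begin{equation}\label{eq:w}
w(b,2a+b)=h(a,b)-h(a,b-1)
\end{equation}
for $0\leq a,b<\ell$, and $w(i,t)=0$ for all other arguments. This is well defined, since $(b,2a+b)$ determines $(a,b)$, and $|w|\leq2\Delta$.

Call bit $i$ of $\mathbf z$ \emph{marked} if $z_i\neq c_i$. The \emph{growth gate} consists of steps $t=0,\dots,m-1$. In each step a bit may stay as it is, with energy $0$, and marked bits must stay. An unmarked bit $i$ may become marked in two cases:
\begin{itemize}
\item at $t=0$, if $i$ is even and $i\leq0$, with energy $B+w(i,0)$; we then call it a \emph{seed};
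\item at $t\geq1$, if $i\equiv t\pmod 2$ and bit $i-1$ of $\mathbf z$ exists and is marked, with energy $Kt+w(i,t)$.
\end{itemize}
Each step has constant depth. Indeed, the bits that may change have equal parity, so their controls do not change, and the terms \eqref{eq:control} lie on edges and can be charged in parallel. The growth gate thus has depth $\mathcal O(n)$.

We next restrict growth to the prefix $1^r$. Let $N$ be the number of marked bits and $Z$ the number of zeros among the first $r$ bits. Charge $-\Lambda NZ$ before the growth gate and $+\Lambda NZ$ after it. Each charge takes $r$ sweeps. If $Z=0$, no energy changes. If $Z\geq1$, every history that marks a bit pays at least $\Lambda$ extra. By Lemma~\ref{lem:compose} we obtain, in depth $\mathcal O(rn)$, a gate that acts as growth on the prefix $1^r$ and as the identity elsewhere.

Let $\mathbf u'$ be $\mathbf u$ with its $r$-th bit set to $1$. The gate of the lemma is the following sequence.
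\begin{itemize}
\item Allow the transition $\mathbf 0\to(\mathbf u',\mathbf c)$ with energy $-\Phi(\mathbf 0)$.
\item Apply growth, restricted to the prefix $1^r$.
\item Allow the $r$-th bit to flip from $1$ to $0$ with energy $0$, provided that the first $r-1$ bits are $1$ and bit $0$ of $\mathbf z$ is marked.
\item Forbid the prefix $1^r$.
\end{itemize}
By Lemma~\ref{lem:cost}, its depth is $\mathcal O(rn+r2^r)$.

Consider a history that starts without prefix $1^r$. If it does not take the first transition, it never moves, which gives case 1. Otherwise it must mark bit $0$ and take the flip, so it ends in some $\mathbf y=(\mathbf u,\mathbf z)$. Its energy is $F-\Phi(\mathbf 0)$, where $F$ is the energy of its growth. It has at least one seed, and the terms $w$ contribute at least $-2m\Delta$ to $F$.

If there are two or more seeds, then
\begin{equation}
F\geq2B-2m\Delta\geq B+\tfrac12Km^2+2\Delta\geq\Phi(\mathbf y)+\Delta .
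\end{equation}
Here we used $Km^2/2\geq K$ and $2a+b\leq m-1$. This is case 3.

If there is a single seed $-2a$, the marked bits form an interval $[-2a,b]$ with $b\geq0$, so $\mathbf y=\mathbf y_{ab}$. Bit $i$ is marked at a time $t_i\geq i+2a$. If one of these inequalities is strict, then
\begin{equation}
F\geq g(a,b)+K-2m\Delta\geq\Phi(\mathbf y)+\Delta,
\end{equation}
which is again case 3. For each $(a,b)$ there is exactly one history with $t_i=i+2a$ throughout. Its terms \eqref{eq:w} telescope, so $F=g(a,b)+h(a,b)$. This is case 2 if $\mathbf y_{ab}\neq\mathbf 0$, and case 3 otherwise.
\end{proof}

\begin{lemma}\label{lem:anywhere}
If the $n$ visible spins may be placed anywhere, strips of width $\lfloor n/2\rfloor+2$ are universal, and strips of width less than $\lceil n/2\rceil$ are not universal approximators.
\end{lemma}

\begin{proof}
For the first claim it suffices to treat $n=2k+1$, since a superfluous visible spin can be fixed to $0$ through the target. Write the target as $H(\mathbf x,f,\mathbf y)$ with $\mathbf x,\mathbf y\in\{0,1\}^k$. Use $k$ data bits, one flag bit and a hole. In the first row the flag is $0$, and the data bits are free and visible as $\mathbf x$.

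For every pair $\mathbf x,\mathbf y$, allow the transition $(\mathbf x,0)\to(\mathbf y,1)$ with energy $H(\mathbf x,1,\mathbf y)$, using Lemma~\ref{lem:cost}. Declare the flag visible as $f$ in the row now reached. Allow the same transitions again, with energies $H(\mathbf x,0,\mathbf y)$. In the last row, require the flag to be $1$ and declare the data bits visible as $\mathbf y$. Every history takes exactly one of these transitions, and $f$ records in which half it does so. Hence each $(\mathbf x,f,\mathbf y)$ has exactly one history, with the right energy.

For the second claim, order the spins of a strip of width $W$ row by row, from left to right. Let $k=\lfloor(n-1)/2\rfloor$, and let $v$ be the $(k+1)$-th visible spin. The last $W$ spins up to and including $v$ separate all earlier spins from all later ones. Fix $v=0$, and view the visible marginal as a matrix indexed by the visible spins before $v$ and those after $v$. Its rank is at most $2^{W-1}$.

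There are finitely many ways to split the $n$ visible spins in this manner, and a generic target has rank $2^k$ for all of them. Rank bounds persist under limits. So universal approximation requires $W\geq k+1=\lceil n/2\rceil$.
\end{proof}

\end{document}
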